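# Sharp limits on the loss of synchrony in rate-code ensembles with a monotone leak and additive noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the generalized rate-code model with additive noise, the augmented moment method (AMM) predicts that uncoupled neurons reproduce the correlation $c$ of their input, whatever their leak function. We ask how far this prediction can fail. For identical uncoupled neurons in the stationary state, with additive Gaussian white noise and any continuous nonincreasing leak, we prove that the output synchrony satisfies $\kappa c\le S\le c$ and $\kappa\le dS/dc\le2$, where $\kappa=4-32/(3\pi)\simeq0.605$. A constant leak on a half-line attains both bounds on the slope, and no other leak attains the lower one. After an arbitrary linear filtering of the rates, $S\ge(c+c^3)/2$, and the slope $1/2$ is optimal. For globally coupled ensembles near an asynchronous state, in the limit of large size and weak correlation, we find the optimal constant for every loop gain below one. It always exceeds $1/2$. No positive uniform bound survives if a nonmonotone leak, multiplicative noise or transient input is allowed.

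## 1. Introduction

Synchrony can serve as a neural code only if neurons pass it on. The amount that they pass on should not collapse when the mean or the variance of their input changes. Hasegawa [1] proposed that the mean, fluctuation and synchrony of firing rates may act as three separate channels, and examined this proposal in a generalized rate-code model [2] with an arbitrary leak function $F(r)$. The analysis rests on the AMM, a second-order moment closure. It is remarked in Ref. [1] that, for $F(r)=-\lambda r^a$, the exponent $a$ does not appear explicitly in the AMM equation for the synchrony $S$. For uncoupled neurons with additive noise of correlation $c$, that equation gives the stationary value $S=c$ for every $F$.

This value is exact for a linear leak on the whole line, and in general it is only an approximation. We therefore ask: *how much synchrony can the leak destroy, in the worst case over all leak functions, mean inputs and noise strengths?*

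Correlation transfer has mostly been calculated one model at a time. Linear response theory has been applied to integrate-and-fire (IF) neurons [3–5], and strong correlations have been treated for threshold and IF neurons [6,7]. For leaky IF neurons the transmitted fraction of a weak correlation tends to zero at low rates [4], so those results suggest no uniform lower bound. The upper bound $S\le c$ is Gebelein's classical inequality [8].

The closest general result known to us comes from convex geometry. Chen and Klartag [9] proved a sharp second-moment bound for Stein kernels of log-concave measures. In one dimension, it amounts to the zero-frequency case of our Eq. (20). The synchrony of instantaneous rates involves all frequencies. To treat it, we strengthen the one-dimensional bound from the second moment to all convex functions, and convert this into a sharp comparison of response functions.

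We find that, in the stationary uncoupled ensemble with additive noise, every nonincreasing leak transmits at least the fraction $4-32/(3\pi)$ of the input correlation. For weak correlations the worst case is $a=0$ on the half-line, and the best is $a=1$ on the whole line. These are the two exponents for which the mean decouples from the other variables in Ref. [1].

Section 2 defines the model and states three lemmas. In Sec. 3 we derive bounds for instantaneous rates, filtered rates and coupled ensembles. Section 4 compares them with results for IF neurons and shows why the assumptions are needed. Section 5 concludes, and the longer proofs are in the appendices.

## 2. Formulation

### 2.1 Adopted model

We consider $N\ge2$ firing rates obeying

$$dr_i=[F(r_i)+H(u_i)]\,dt+\sqrt{2D}\,dB_i,\qquad u_i=\frac wZ\sum_{j\ne i}r_j+\mu_I. \tag{1}$$

Here $Z=N-1$, $w$ is the coupling, $\mu_I$ is a constant mean input and $H$ is a Lipschitz gain function. The $B_i$ are jointly Gaussian standard Brownian motions with $dB_i\,dB_j=c\,dt$ for $i\ne j$, where $0\le c\le1$.

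This is the model of Ref. [1] without multiplicative noise, with the input fluctuation entering additively, as it does in the moment equations there. If the input has variance $\gamma_I$ and synchrony $S_I$, and the additive noise has strength $\beta$ and correlation $c_0$, then

$$2D=\gamma_I+\beta^2>0,\qquad c=\frac{\gamma_IS_I+c_0\beta^2}{\gamma_I+\beta^2}. \tag{2}$$

For a constant drive $H(u_i)=h$, we make the following assumption.

**(L)** The rates lie in a closed interval $\mathcal R$, possibly unbounded, and are reflected at its finite ends. The leak $F$ is continuous and nonincreasing on $\mathcal R$, and the stationary density

$$p(r)\propto\exp\Big(\frac1D\int^r[F(y)+h]\,dy\Big) \tag{3}$$

is normalizable.

The density $p$ is then log-concave. We write $\mu$ and $\gamma$ for its mean and variance. Assumption (L) covers $F=-\lambda r^a$ on $[0,\infty)$ for $\lambda>0$ and all $a\ge0$, with $h<\lambda$ if $a=0$. By *the constant leak* we mean a constant $F$ on a half-line. In that case $p$ is exponential and the rate is a reflected Brownian motion with drift.

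### 2.2 Synchrony and its AMM value

Let $\gamma(t)$ be the variance of one rate and $\rho(t)$ the variance of $N^{-1}\sum_ir_i$. The synchronization ratio of Ref. [1] is

$$S(t)=\frac{N\rho(t)/\gamma(t)-1}{N-1}. \tag{4}$$

For exchangeable neurons it is the correlation coefficient of $r_1(t)$ and $r_2(t)$. With the loop gain $g=wH'(w\mu+\mu_I)\gamma/D$, the stationary AMM equation for $S$ reads $S=c+(g/Z)(1+ZS)(1-S)$. Thus $S_{\rm AMM}=c$ for $w=0$, and

$$S_{\rm AMM}\simeq\frac{c+g/N}{1-g} \tag{5}$$

for small $c$, large $N$ and $g<1$. We use these values only for comparison.

### 2.3 Wiener chaos expansion

Set $X=(r-\mu)/\sqrt\gamma$ and measure time in units of $\gamma/D$. A neuron with constant drive then obeys

$$dX=f(X)\,dt+\sqrt2\,dB,\qquad f=p'/p, \tag{6}$$

with reflection. From now on $p$ and $\mathcal R$ refer to $X$, so that $\langle X\rangle=0$ and $\langle X^2\rangle=1$, where brackets denote expectations.

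Appendix A shows that the stationary solution is a functional of the past increments of $B$, with the following structure. There is a probability measure $m$ on $(0,\infty)$ such that

$$C(t)\equiv\langle X(0)X(t)\rangle=\int_{|t|}^\infty\chi(s)\,ds,\qquad \chi(t)=\int e^{-\theta t}\,m(d\theta), \tag{7}$$

and the component of $X(t)$ in the first Wiener chaos is

$$\sqrt2\int_{-\infty}^t\chi(t-s)\,dB(s). \tag{8}$$

Thus $\chi$ is the linear response function. Its Laplace transform is $\hat\chi(s)=\int(s+\theta)^{-1}dm$, and $\hat\chi(0)=C(0)=1$.

A *linear readout* is a variable

$$Y=\int X(t)\,\ell(dt), \tag{9}$$

where $\ell$ is a nonzero finite signed measure. Let $S_\ell(c)$ be the correlation coefficient of the same readout in two uncoupled stationary neurons. A point mass $\ell$ gives $S$.

Let $q_n\ge0$ be the fraction of $\langle Y^2\rangle$ in the $n$th Wiener chaos, so that $\sum_{n\ge1}q_n=1$. We use two standard identities [10, Ch. 1]:

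$$S_\ell(c)=\sum_{n\ge1}q_nc^n,\qquad \langle Y^2\rangle\sum_{n\ge1}nq_n=\int\langle(\nabla_sY)^2\rangle\,ds. \tag{10}$$

Here $\nabla_s$ is the Malliavin derivative, and the second identity holds when $Y$ is in its $L^2$ domain.

### 2.4 Three inequalities

The Stein kernel of $p$ (see, e.g., Ref. [11]) is

$$\tau(x)=\frac1{p(x)}\int_x^\infty y\,p(y)\,dy,\qquad\langle\tau\rangle=1. \tag{11}$$

The following lemmas hold under (L). They are proved in Appendices B and C.

**Lemma 1.** *For all $t,u>0$,*

$$\langle(\tau-t)_+\rangle\le\Pr(\tau>t),\qquad \langle(\tau-t)_+\rangle\le e^{-t},\qquad \langle e^{-u\tau}\rangle\le\frac1{1+u}. \tag{12}$$

*In particular, $\tau(X)$ is dominated in convex order by a unit exponential variable. It is exponentially distributed only for the constant leak.*

**Lemma 2.** *For $s>0$ let $k=k(s)=\sqrt{s+1/4}-1/2$, so that $s=k(k+1)$. Then*

$$\frac1{1+s}\ \ge\ \hat\chi(s)\ \ge\ \frac{2k+1}{2s(k+1)}\big\langle1-e^{-2k\tau}\big\rangle\ \ge\ \frac1{1+s+k}. \tag{13}$$

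*The last member is the transform $\hat\chi_*(s)$ of the response function of the constant leak.*

**Lemma 3.** *Every linear readout satisfies $\sum_n nq_n\le2$. Equality holds for the constant leak.*

We record two tools for applying the lemmas. First, suppose that $\chi_a$ and $\chi_b$ are Laplace transforms of positive measures $m_a$ and $m_b$ on $(0,\infty)$, and that $\hat\chi_a\ge\hat\chi_b$ on $(0,\infty)$. Tonelli's theorem gives

$$\int_0^\infty\chi_a^2\,dt=\int\hat\chi_a\,dm_a\ge\int\hat\chi_b\,dm_a=\int\hat\chi_a\,dm_b\ge\int\hat\chi_b\,dm_b=\int_0^\infty\chi_b^2\,dt. \tag{14}$$

Second, suppose that $q_1\ge q$ for some $q\in(0,1)$. Then

$$q\le\frac{dS_\ell}{dc}\le2,\qquad qc+(1-q)\,c^{(2-q)/(1-q)}\le S_\ell(c)\le c. \tag{15}$$

The bounds on the slope and the bound $S_\ell\le c$ follow from Eq. (10) and Lemma 3. For the remaining bound, remove the weight $q$ from $q_1$. The weights that are left have total $1-q$ and, after normalization, mean order at most $(2-q)/(1-q)$. Jensen's inequality for the convex nonincreasing function $n\mapsto c^n$ gives the result.

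## 3. Model calculations

### 3.1 Uncoupled ensembles

In this subsection $w=0$, the ensemble is stationary, and (L) holds with $h=H(\mu_I)$. Derivatives in $c$ are taken at fixed $h$ and $D$, and are one-sided at $c=0$ and $c=1$.

**A. Instantaneous rates**

**Theorem 1.** *Let $\kappa=4-32/(3\pi)=0.60469\ldots$. For the stationary uncoupled ensemble under (L), and $0\le c\le1$,*

$$\kappa\le\frac{dS}{dc}\le2,\qquad \kappa c+(1-\kappa)\,c^{(2-\kappa)/(1-\kappa)}\le S\le c. \tag{16}$$

*The constant leak has $S'(0)=\kappa$ and $S'(1)=2$, and it is the only leak with $S'(0)=\kappa$. For $0<c<1$, the equality $S=c$ holds exactly when $F$ is affine on the whole line.*

*Proof.* By Eq. (8), $q_1=2\int_0^\infty\chi^2dt$. Lemma 2 and Eq. (14) give $q_1\ge2\int_0^\infty\chi_*^2dt$.

To evaluate this integral, note that $\hat\chi_*(s)=(1/2+\sqrt{s+1/4})^{-2}$. Stieltjes inversion yields

$$m_*(d\theta)=\frac{\sqrt{\theta-1/4}}{\pi\theta^2}\,d\theta\qquad(\theta>1/4). \tag{17}$$

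With $v=4\theta$,

$$2\int\hat\chi_*\,dm_*=\frac{16}\pi\int_1^\infty\frac{v\sqrt{v-1}+2\sqrt{v-1}-2\sqrt{v^2-1}}{v^4}\,dv=\frac{16}\pi\Big(\frac\pi8+\frac\pi8-\frac23\Big)=\kappa. \tag{18}$$

Equation (15) now gives Eq. (16). The two slopes of the constant leak follow from Eq. (18) and Lemma 3.

If $q_1=\kappa$, the last inequality in Eq. (14) is an equality, so $\hat\chi=\hat\chi_*$ for $s>1/4$. By Eq. (13), $\langle e^{-u\tau}\rangle=1/(1+u)$ on a half-line of values of $u$. Hence $\tau$ is exponentially distributed, and Lemma 1 identifies the leak.

If $S=c$ for some $c\in(0,1)$, then $q_1=1$. Thus $X$ is Gaussian and $f(x)=-x$ on $\mathbb R$. The converse is immediate. ∎

The exponent in Eq. (16) is about $3.53$. For example, $c=0.1$, $0.5$ and $0.9$ guarantee $S\ge0.060$, $0.336$ and $0.816$, respectively.

**B. Filtered rates**

A downstream neuron sees the rates through a synaptic filter, and an experimenter sees them through a counting window. Such filters can lower the synchrony further, but only by a limited amount.

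**Theorem 2.** *For the stationary uncoupled ensemble under (L), every linear readout satisfies*

$$\frac12\le\frac{dS_\ell}{dc}\le2,\qquad\frac{c+c^3}2\le S_\ell\le c. \tag{19}$$

*For the constant leak, $S_\ell'(1)=2$ for every $\ell$, and $S_\ell'(0)\to1/2$ for a rectangular window whose length tends to infinity.*

*Proof.* Lemma 2 implies

$$\int\theta^{-2}dm=\lim_{s\downarrow0}\frac{1-\hat\chi(s)}s\le2,$$

with equality for the constant leak. For real $\omega$ put $M_j=\int\theta^j(\theta^2+\omega^2)^{-1}dm$. Then

$$M_1+\omega^2M_{-1}=\int\theta^{-1}dm=1,\qquad M_0+\omega^2M_{-2}=\int\theta^{-2}dm\le2.$$

The power spectrum of $X$ is $P(\omega)=2M_0$, and $|\hat\chi(i\omega)|^2=M_1^2+\omega^2M_0^2$. Two applications of the Cauchy–Schwarz inequality give

$$1\le\big(M_1+\omega^2\sqrt{M_0M_{-2}}\big)^2\le\Big(\frac{M_1^2}{M_0}+\omega^2M_0\Big)\big(M_0+\omega^2M_{-2}\big)\le\frac{2|\hat\chi(i\omega)|^2}{M_0}.$$

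The coherence between the rate and its total driving noise therefore satisfies

$$\frac{2|\hat\chi(i\omega)|^2}{P(\omega)}\ge\frac12\qquad\text{for every }\omega. \tag{20}$$

Let $\tilde\ell$ be the Fourier transform of $\ell$. By Eq. (8),

$$q_1=\frac{\int2|\hat\chi(i\omega)|^2\,|\tilde\ell(\omega)|^2d\omega}{\int P(\omega)\,|\tilde\ell(\omega)|^2d\omega}\ge\frac12,$$

and Eq. (15) gives Eq. (19).

For a rectangular window, $|\tilde\ell|^2$ is a multiple of the Fejér kernel. Both spectra are bounded and continuous, so $q_1\to1/\int\theta^{-2}dm$ as the window grows. This limit is $1/2$ for the constant leak. The slope at $c=1$ is given by Lemma 3. ∎

### 3.2 Coupled ensembles

An *asynchronous state* is a drive $h$ for which (L) holds and $h=H(w\mu+\mu_I)$, where $\mu$ is the mean of the density (3). We assume that $H$ is differentiable at $w\mu+\mu_I$. The loop gain $g$ is defined as in Sec. 2.2, using the exact variance of (3).

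**Theorem 3.** *Let the initial rates be independent samples from an asynchronous state with $g<1$. For fixed $t$, as $N\to\infty$ and $c\to0$ at any relative speed,*

$$S(t)=cK_1(t)+\frac{K_0(t)}N+o\Big(c+\frac1N\Big). \tag{21}$$

*The coefficients do not depend on $N$ or $c$, and have the limits*

$$K_1(\infty)=\frac{\kappa_F}{1-g},\qquad K_0(\infty)=\frac g{1-g}, \tag{22}$$

*where*

$$1\ \ge\ \kappa_F\ \ge\ \kappa(g)\equiv\frac{1-g}\pi\int_{-\infty}^\infty\frac{d\omega}{|1-g+i\omega+k(i\omega)|^2}\ >\ \frac12. \tag{23}$$

*The linear leak on the whole line has $\kappa_F=1$, and the constant leak has $\kappa_F=\kappa(g)$. Moreover, $\kappa(0)=\kappa$, $\kappa(g)\to1/2$ as $g\uparrow1$, and $\kappa(g)\to1$ as $g\to-\infty$.*

*Proof.* Let $\chi_g$ solve $\chi_g=\chi+g\,\chi*\chi_g$, where $*$ denotes convolution on $[0,t]$. Consider on $L^2(m)$ the self-adjoint operator

$$(A_gv)(\theta)=\theta v(\theta)-g\int v\,dm.$$

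It is nonnegative, because $(\int v\,dm)^2\le\int\theta v^2dm\int\theta^{-1}dm=\int\theta v^2dm$. Duhamel's formula gives $\chi_g(t)=\int e^{-tA_g}1\,dm$. Hence $\chi_g$ is the Laplace transform of a probability measure $m_g$ on $[0,\infty)$. Since $1/\hat\chi_g=1/\hat\chi-g$, we have $\int_0^\infty\chi_g\,dt=1/(1-g)$, and $m_g$ has no atom at zero.

Appendix D proves Eq. (21) with

$$K_1(t)=2\int_0^t\chi_g^2\,ds,\qquad K_0(t)=\big\langle[X(t)+g(\chi_g*X)(t)]^2\big\rangle-1, \tag{24}$$

where $X$ is the stationary solution of Eq. (6). Using $P(\omega)=-2\,{\rm Im}\,\hat\chi(i\omega)/\omega$, we obtain

$$1+K_0(\infty)=\int\frac{P(\omega)}{|1-g\hat\chi(i\omega)|^2}\frac{d\omega}{2\pi}=\int\frac{-2\,{\rm Im}\,\hat\chi_g(i\omega)}\omega\frac{d\omega}{2\pi}=\int\frac{dm_g}\theta=\frac1{1-g}.$$

Next, $\kappa_F=2(1-g)\int_0^\infty\chi_g^2dt$. Lemma 2 and $k<s$ give

$$\frac1{1-g+s}\ge\hat\chi_g(s)\ge\frac1{1-g+s+k}>\frac1{1-g+2s}.$$

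The first and last members are the transforms of $e^{-(1-g)t}$ and $\frac12e^{-(1-g)t/2}$. The first and third are the functions $\hat\chi_g$ of the linear and the constant leak. Thus Eq. (14) applies to each inequality, and Parseval's identity gives Eq. (23).

Finally, substituting $\omega=(1-g)v$ gives

$$\kappa(g)=\frac1\pi\int\Big|1+iv+\frac{k(i(1-g)v)}{1-g}\Big|^{-2}dv.$$

The integrand is at most $(1+v^2)^{-1}$, because ${\rm Re}\,k\ge0$ and ${\rm Im}\,k$ has the sign of $v$. It tends to $(1+4v^2)^{-1}$ as $g\uparrow1$ and to $(1+v^2)^{-1}$ as $g\to-\infty$. Dominated convergence gives the two limits. ∎

In this regime, and with the exact loop gain, the AMM formula (5) has the correct finite-size term for every monotone leak. It overestimates the input-driven term by a factor less than two. The factor two is approached at the edge of stability, while strong inhibition removes the error uniformly in $F$.

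## 4. Discussion

### 4.1 Comparison with previous studies

The following properties have been reported for IF neurons.

(1) The transmitted fraction of a weak correlation vanishes at low firing rates [3,4].

(2) This fraction increases with the firing rate at low and moderate rates [3,4].

(3) It depends on the subthreshold nonlinearity [5].

(4) In simulations, the output coherence approaches one very slowly as $c\to1$ [5].

For stationary uncoupled rate neurons under (L), Theorems 1 and 2 exclude the analogues of (1) and (4). Indeed, $S_\ell\ge c/2$ and $1-S_\ell\le2(1-c)$ for every readout. Effects (2) and (3) can occur, but they change $S$ by at most the factor $1/\kappa\simeq1.654$. An observer who knows neither $F$, $\mu_I$ nor $D$ can still infer that

$$S\le c\le\min\{S/\kappa,\ (1+S)/2\}.$$

The mean input alone can produce almost the full factor. Take $F(r)=-\lambda_0-\lambda r$ on $[0,\infty)$, with $\lambda>0$ and $\lambda_0$ inside the range of $H$, and let $D\to0$. The standardized model tends to the constant leak if $h<\lambda_0$, and to the linear leak on the whole line if $h>\lambda_0$. By the continuity proved in Appendix A, $S'(0)$ tends to $\kappa$ and to $1$, respectively. So $1/\kappa$ is the exact supremum of the cross talk from the mean channel into the synchrony channel.

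The constant-leak model itself is well studied. Its relaxation functions are classical [12], and the stationary law of a correlated pair is known through its Laplace transform [13]. What is new here is that it is extremal among all monotone leaks. Likewise, the feedback factor $(1-g\hat\chi)^{-1}$ is familiar from linear response theory for networks [14], and the new content of Theorem 3 is the bound (23).

### 4.2 Role of the assumptions

Fix $0<c<1$ and $w=0$. Nelson's hypercontractive inequality [15] states that a functional $Y$ of the noise satisfies

$$\langle Y[B_1]\,Y[B_2]\rangle\le\langle|Y|^{1+c}\rangle^{2/(1+c)}. \tag{25}$$

**A. Nonmonotone leak.** Take $D=1$ and the drift $-\nu r/(1+r^2)$ on $\mathbb R$, with $\nu>3$. Then $p\propto(1+r^2)^{-\nu/2}$. Start two neurons independently from $p$ and apply Eq. (25) to $Y=\langle r(t)\,|\,B\rangle$. Their covariance is at most $\langle|r|^{1+c}\rangle^{2/(1+c)}$ at all times, and hence also in the stationary state. As $\nu\downarrow3$ this bound stays finite while the variance diverges. Thus $S\to0$, although the drift has a single stable zero.

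**B. Multiplicative noise.** Take $dr_i=(h-\lambda r_i)dt+\alpha r_i\circ dB_i$ in the Stratonovich sense, with $h>0$ and $0<\alpha^2<\lambda$. Itô's formula gives closed moment equations, with stationary covariance $c\alpha^2\mu^2/[2\lambda-(1+c)\alpha^2]$. The variance is the same expression at $c=1$. Therefore

$$S=\frac{2c(\lambda-\alpha^2)}{2\lambda-(1+c)\alpha^2},$$

which tends to zero as $\alpha^2\uparrow\lambda$.

**C. Transient input.** Apply an instantaneous inhibitory kick of size $b$ to the stationary constant-leak model on $[0,\infty)$ with unit mean. The rate becomes $Y=(r-b)_+$. Its moments of positive order are proportional to $e^{-b}$, and its variance is at least $e^{-b}$. Equation (25) gives $S=O(e^{-b(1-c)/(1+c)})$ just after the kick.

## 5. Conclusion

The independence of synchrony from the leak function, suggested by the AMM, holds up to a sharp constant when the leak is monotone and the noise is additive. For stationary uncoupled ensembles, the constant is $4-32/(3\pi)$ for instantaneous rates and $1/2$ for arbitrary linear readouts. For large, weakly correlated ensembles near an asynchronous state with loop gain $g<1$, it is $\kappa(g)>1/2$.

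Two questions remain open. The lower curve in Eq. (16) has the optimal slopes at $c=0$ and $c=1$, but we have not determined the minimum of $S$ at intermediate $c$. We conjecture that the constant leak attains it. We also have no bound for coupled ensembles at fixed $N$ and fixed $c$.

## Appendix A: The stationary solution and Eqs. (7) and (8)

**The solution map.** For a continuous path $z$ with $z(0)\in\mathcal R$, let $x=\Gamma z$ solve $x(t)=z(t)+\int_0^tf(x)\,ds$ with reflection. For two solutions, $(x-\tilde x)-(z-\tilde z)$ starts at zero and is nonincreasing while $x>\tilde x$. Applying this from the last meeting time of the solutions, or from time zero, gives

$$\sup_{[0,t]}|\Gamma z-\Gamma\tilde z|\le2\sup_{[0,t]}|z-\tilde z|. \tag{A1}$$

If $z-\tilde z$ is constant, then $x-\tilde x$ does not change sign and its modulus does not increase.

**The stationary solution.** Drive two solutions by the same $B$ from independent samples of $p$. Let $e(t)$ be their mean squared distance after time $t$, and put $v_t(x)=\langle X(t)\,|\,X(0)=x\rangle$. Since order is preserved, their mean distance is

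$$\iint|v_t(x)-v_t(y)|\,p(x)p(y)\,dx\,dy.$$

This tends to zero because the diffusion is reversible and ergodic. Dominated convergence then gives $e(t)\to0$.

The mean conditional variance of the stationary $X(0)$, given the increments of $B$ on $[-t,0]$, equals $e(t)/2$. Hence $X(0)$ is a functional of the past increments. The stationary uncoupled ensemble is obtained by evaluating this functional on each $B_i$.

**Continuity in the leak.** Set $f=+\infty$ to the left of $\mathcal R$ and $f=-\infty$ to its right. Suppose that $f_n$ and $f$ satisfy (L), and that $f_n\to f$ pointwise except at the ends of $\mathcal R$. We claim that the stationary solutions, driven by the same $B$, satisfy

$$X_n(0)\to X(0)\quad\text{in }L^2. \tag{A2}$$

The densities converge almost everywhere and, by monotonicity, have uniform exponential tails. We may therefore couple samples from them so that they converge almost surely. Let $x_n$ and $x$ be the solutions started from these samples, and fix $\eta>0$ and a finite time interval.

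For large $n$, the path $x_n$ stays within $\eta$ of $\mathcal R$. This is because the restoring drift at distance $\eta/2$ diverges, while the noise path is uniformly continuous. Consequently, when $x_n>x+\eta$, the path $x$ is not at an upper wall. For large $n$, the path $x_n$ is then not at its own lower wall either. At such times

$$d(x_n-x)\le[f_n(x+\eta)-f(x)]\,dt\le o(1)\,dt.$$

The last bound is uniform, by monotonicity and convergence on a finite grid. The symmetric argument bounds $x-x_n$.

Thus $x_n(t)\to x(t)$ almost surely, and in $L^2$ because the fourth moments are bounded. In particular $e_n(t)\to e(t)$. Comparing each stationary solution with such a solution started at time $-t$ gives

$$\limsup_n\|X_n(0)-X(0)\|_2\le2\sqrt{e(t)}.$$

Letting $t\to\infty$ proves Eq. (A2).

Call $f$ *regular* if it is smooth on $\mathbb R$ and $U=-f'$ lies between two positive constants. Every $f$ satisfying (L) is a limit of regular drifts in the above sense. To construct them, continue $f$ beyond the walls with slope $-n$, truncate its values at $\pm n$, mollify on a scale tending to zero, subtract $x/n$, and restandardize.

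**Derivation of Eqs. (7) and (8).** Reversibility and ergodicity give $C(t)=\int e^{-\theta|t|}\theta^{-1}m(d\theta)$ for a positive measure $m$ on $(0,\infty)$. Its total mass is the Dirichlet form $\langle v'^2\rangle$ of $v(x)=x$, which is one. This proves Eq. (7).

For regular $f$, differentiating Eq. (6) gives

$$\nabla_sX(t)=\sqrt2\,J(s,t)\,\mathbf 1_{s<t},\qquad J(s,t)=\exp\Big(-\int_s^tU(X(u))\,du\Big). \tag{A3}$$

The exponential decay of $J$ justifies starting in the infinite past. Integration by parts gives

$$\chi(t)=-C'(t)=\langle v_t'\rangle=\langle J(0,t)\rangle. \tag{A4}$$

The kernel of the first chaos of $X(t)$ is $\langle\nabla_sX(t)\rangle$, so Eq. (8) follows.

For general $f$, Eq. (A2) shows that the first-chaos kernels of the regular approximants converge in $L^2$ and that $C_n\to C$ pointwise. The identity $1-C_n(t)=\int_0^t\chi_n\,ds$ passes to the limit and gives Eq. (8).

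## Appendix B: Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** For an interval $I=(a,b)$ of positive probability, let $\bar x$ and $V_I$ be the mean and variance of $X$ conditioned on $I$. We first recall why $V_I\le1$, a known property of log-concave laws (cf. Ref. [16]).

A nonnegative variable with a log-concave density has variance at most its squared mean [17]. Applied to $b-X$ conditioned on $I$, this gives

$$\frac{\partial V_I}{\partial b}=\frac{p(b)}{\Pr(I)}\big[(b-\bar x)^2-V_I\big]\ge0.$$

Similarly, $V_I$ is nonincreasing in $a$. Hence $V_I\le\langle X^2\rangle=1$.

The kernel $\tau$ is continuous and positive inside $\mathcal R$, and it vanishes at finite ends. It satisfies $(\tau p)'=-xp$. Let $I=(a,b)$ be a component of $\{\tau>t\}$. Then $\tau=t$ at each finite end of $I$, and the boundary terms below vanish at infinite ends. Integration by parts gives

$$\int_I\tau p\,dx=t\big[(x-\bar x)p\big]_a^b+\int_I(x-\bar x)\,x\,p\,dx,$$

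$$\big[(x-\bar x)p\big]_a^b=\Pr(I)+\int_I(x-\bar x)\,f\,p\,dx.$$

Since $\int_I(x-\bar x)p\,dx=0$ and $f$ is nonincreasing, these combine to give

$$\int_I(\tau-t)\,p\,dx=\Pr(I)\,V_I+t\int_I(x-\bar x)[f(x)-f(\bar x)]\,p\,dx\ \le\ \Pr(I). \tag{B1}$$

Summing over the components proves the first inequality in Eq. (12).

The function $\Lambda(t)=\langle(\tau-t)_+\rangle$ therefore satisfies $\Lambda'\le-\Lambda$ almost everywhere, with $\Lambda(0)=1$. This proves the second inequality. The third follows by averaging the identity

$$e^{-u\tau}=1-u\tau+u^2\int_0^\infty e^{-ut}(\tau-t)_+\,dt.$$

If $\tau$ is exponentially distributed, Eq. (B1) is an equality for every $t$ and every component. Then $f$ is constant on each component. Letting $t\downarrow0$ shows that it is constant on $\mathcal R$. Normalizability excludes $\mathcal R=\mathbb R$, and the unboundedness of $\tau$ excludes a bounded interval. Conversely, for the constant leak $\tau$ is the distance to the wall, which is exponentially distributed. ∎

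**Proof of Lemma 2.** The measure $\theta^{-1}m(d\theta)$ has mass one and mean one. Jensen's inequality for the concave function $\theta/(s+\theta)$ gives the first inequality in Eq. (13). The last inequality follows from Lemma 1 and $(1+k)^2=1+s+k$.

It suffices to prove the middle inequality for regular $f$. Indeed, along regular approximants we have $\hat\chi_n(s)\to\hat\chi(s)$, $p_n\to p$ in $L^1$, and $\tau_n\to\tau$ pointwise inside $\mathcal R$.

For regular $f$, we use the Helffer–Sjöstrand operator [18]

$$Av=-v''-fv'+Uv=-(v'+fv)'.$$

It is self-adjoint on $L^2(p)$, with quadratic form $\langle v'^2+Uv^2\rangle$. By Eq. (A4) and the Feynman–Kac formula, $\hat\chi(s)=\langle(s+A)^{-1}1\rangle$. Completing the square gives

$$\hat\chi(s)\ge\langle2v-sv^2\rangle-\langle v'^2+Uv^2\rangle \tag{B2}$$

for every $v$ in the form domain.

Since $\tau'+f\tau=-x$, we have $A\tau=1$. For large positive $x$,

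$$\tau(x)\le\int_0^\infty(x+y)e^{f(x)y}dy,$$

and a similar bound holds for large negative $x$. Thus $\tau$ is bounded and its first two derivatives grow at most polynomially, which justifies the integration by parts below.

We choose a trial function of the Stein kernel itself. Put

$$v=\phi(\tau),\qquad\phi(t)=\frac{1-e^{-kt}}s,\qquad\Psi(t)=\int_0^t\phi'(y)^2dy=\frac{1-e^{-2kt}}{2s(k+1)}.$$

The Cauchy–Schwarz inequality gives $\phi(t)^2\le t\Psi(t)$. Because $U\ge0$,

$$\langle v'^2+Uv^2\rangle\le\big\langle\Psi'(\tau)\tau'^2+U\tau\Psi(\tau)\big\rangle=\langle\Psi(\tau)\,A\tau\rangle=\langle\Psi(\tau)\rangle. \tag{B3}$$

Also $2\phi(t)-s\phi(t)^2=(1-e^{-2kt})/s$. Substituting into Eq. (B2), we obtain

$$\hat\chi(s)\ge\frac1s\Big(1-\frac1{2(k+1)}\Big)\big\langle1-e^{-2k\tau}\big\rangle,$$

which is the middle inequality.

For the constant leak, let $y\ge0$ be the distance to the wall. Its density is $e^{-y}$ and its generator is $L=\partial_y^2-\partial_y$, with a Neumann condition. The solution of $(s-L)\psi=y-1$ has $\psi'=(1-e^{-ky})/s$. Therefore

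$$\hat\chi_*(s)=1-s\langle(y-1)\psi\rangle=-\langle(y-1)L\psi\rangle=\langle\psi'\rangle=\frac1{(1+k)^2}.\qquad∎$$

## Appendix C: Proof of Lemma 3

First let $f$ be regular. Let $E$ be a unit exponential variable independent of $B$, and define $T_s$ by

$$\int_s^{s+T_s}U(X(u))\,du=E.$$

Then $\Pr(T_s>t-s\,|\,B)=J(s,t)$. By Eq. (A3),

$$\nabla_sY=\sqrt2\,\big\langle\ell\big((s,s+T_s)\big)\,\big|\,B\big\rangle. \tag{C1}$$

Every $T_s$ has the law of a variable $T$ with $\Pr(T>t)=\chi(t)$. By Eq. (7), $\langle(T-|t|)_+\rangle=C(t)$. Jensen's inequality and Fubini's theorem now give

$$\int\langle(\nabla_sY)^2\rangle\,ds\le2\Big\langle\int\ell\big((s,s+T)\big)^2ds\Big\rangle=2\iint\big\langle(T-|t-t'|)_+\big\rangle\,\ell(dt)\,\ell(dt')=2\langle Y^2\rangle. \tag{C2}$$

By Eq. (10), $\sum_nnq_n\le2$. For general $f$, the readouts of the regular approximants converge in $L^2$ by Eq. (A2) and stationarity. Each $q_n$ therefore converges, and Fatou's lemma preserves the bound.

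For the constant leak, after a change of sign if necessary,

$$X(t)+1=\sup_{s\le t}\big\{\sqrt2\,[B(t)-B(s)]-(t-s)\big\}.$$

The maximizer is almost surely unique. It is the last visit to the wall before $t$, and its distance from $t$ has finite mean. The Malliavin derivative of such a supremum is the derivative of the maximizing term [10, Sec. 2.1]; the infinite horizon follows by truncation.

Thus Eq. (C1) holds with $T_s$ equal to the waiting time from $s$ to the next visit to the wall. Equation (8) again gives $\Pr(T_s>t)=\chi(t)$. This $T_s$ is a function of $B$, so Eq. (C2) is an equality. ∎

## Appendix D: Derivation of Eqs. (21) and (24)

We use the standardized variables of the asynchronous state and work on a fixed time interval. Put

$$\epsilon^2=c+\frac1N,\qquad R=\frac1N\sum_iX_i,\qquad R_i=R+\frac{R-X_i}Z.$$

The coupling adds the drift $\tilde H(R_i)$ to Eq. (6), where

$$\tilde H(x)=\frac{\sqrt\gamma}D\big[H(w\mu+\mu_I+w\sqrt\gamma\,x)-h\big].$$

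This function is Lipschitz, with $\tilde H(0)=0$ and $\tilde H'(0)=g$.

Write $B_i=\sqrt{1-c}\,W_i+\sqrt c\,W_0$ with independent Brownian motions, and set $z_i=X_i(0)+\sqrt2W_i$. The paths $\bar X_i=\Gamma z_i$ are independent stationary solutions of Eq. (6), and they are independent of $W_0$. Let $\bar R$ be their average. Then $X_i=\Gamma(z_i+y+\delta_i)$, where

$$y(t)=\sqrt{2c}\,W_0(t)+\int_0^t\tilde H(R)\,ds,$$

$$\delta_i(t)=\sqrt2\,(\sqrt{1-c}-1)W_i(t)+\int_0^t[\tilde H(R_i)-\tilde H(R)]\,ds.$$

**Moment bounds.** Equation (A1), exchangeability and Gronwall's inequality bound $\|\sup|X_i|\|_4$ uniformly in $N$ and $c$. Hence $\|\sup|\delta_i|\|_4=O(\epsilon^2)$. Since $\|\bar R(t)\|_4=O(N^{-1/2})$, Eq. (A1) also gives

$$\|R(t)\|_4\le O(\epsilon)+2\,{\rm Lip}(\tilde H)\int_0^t\|R(s)\|_4\,ds.$$

It follows that $\sup_t\|R(t)\|_4$, $\|\sup|y|\|_4$ and $\|X_i(t)-\bar X_i(t)\|_4$ are all $O(\epsilon)$. In particular, $\tilde H(R)=gR+o(\epsilon)$ in $L^2$, uniformly in time.

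The paths $y/\epsilon$ are tight in the uniform topology. Indeed, each is a bounded multiple of $W_0$ plus a path whose derivative is bounded in mean square.

**Linearization.** For a continuous path $\zeta$ with $\zeta(0)=0$, define

$$\Delta(\zeta)=\frac1{N\epsilon}\sum_i\big[\Gamma(z_i+\epsilon\zeta)(t)-\Gamma z_i(t)\big]-\int_0^t\chi(t-s)\,d\zeta(s).$$

The last integral is defined by integration by parts, since $\chi$ is monotone with values in $[0,1]$. By Eq. (A1), $\Delta$ is 4-Lipschitz in the uniform norm, and $\Delta(0)=0$.

For a fixed smooth $\zeta$, independence shows that $\Delta(\zeta)$ has variance $O(1/N)$. Its mean tends to zero, because the Cameron–Martin formula and Eq. (8) give

$$\frac d{d\epsilon}\big\langle\Gamma(z_1+\epsilon\zeta)(t)\big\rangle\Big|_{\epsilon=0}=\frac1{\sqrt2}\Big\langle\bar X_1(t)\int_0^t\zeta'\,dW_1\Big\rangle=\int_0^t\chi(t-s)\,\zeta'(s)\,ds.$$

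Approximating by finite nets of smooth paths, we conclude that $\Delta\to0$ in probability, uniformly on compact sets. Tightness gives $\Delta(y/\epsilon)\to0$ in probability, and the fourth-moment bound gives convergence in $L^2$. Therefore

$$R(t)=\bar R(t)+\sqrt{2c}\int_0^t\chi(t-s)\,dW_0(s)+g(\chi*R)(t)+o(\epsilon)$$

in $L^2$ for each $t$. The remainder is $O(\epsilon)$ uniformly on the time interval.

Solving this Volterra equation and using dominated convergence, we obtain

$$R(t)=\bar R(t)+g(\chi_g*\bar R)(t)+\sqrt{2c}\int_0^t\chi_g(t-s)\,dW_0(s)+o(\epsilon).$$

Since $\bar R$ and $W_0$ are independent,

$${\rm Var}\,R(t)=\frac{1+K_0(t)}N+cK_1(t)+o(\epsilon^2),$$

with $K_0$ and $K_1$ given by Eq. (24). Finally ${\rm Var}\,X_1(t)\to1$, so Eq. (4) yields Eq. (21). ∎
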